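# The spectrum of convergence orders of Newton's method and two of its variants at an oscillating root

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how the order of convergence depends on the initial guess for Newton's method, Traub's two-step method and the Newton–Secant method, near the simple root of a family of functions containing a term $x^k\sin(1/x)$, $k\ge3$. The family includes the test function $x^3\sin(1/x)+2\sin x$ of Zheng, Bai and Liu, who state that all three methods can converge cubically for it. For this function the orders are exactly 2, 3 and 4 from almost every point of the basin of the root $0$. Every larger real order $p$ occurs on a dense subset of the basin, of Hausdorff dimension $1/(p-1)$, $\min\{2/(p-1),1/(p-3)\}$ and $1/(p-3)$, respectively. In particular, Newton's method converges cubically on a set of dimension exactly $1/2$.

*Keywords:* Nonlinear equation; Newton's method; Order of convergence; Hausdorff dimension

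## 1. Introduction

Let $x^*=0$ be a simple root of a real equation

$$f(x)=0.\tag{1.1}$$

We study three iterations $x_{n+1}=\Phi(x_n)$. The first is Newton's method (see [9]),

$$N(x)=y=x-\frac{f(x)}{f'(x)}.\tag{1.2}$$

The others are Traub's two-step method and the Newton–Secant method (see [10]):

$$T(x)=y-\frac{f(y)}{f'(x)},\tag{1.3}$$

$$S(x)=y-\frac{f(x)f(y)}{(f(x)-f(y))f'(x)}.\tag{1.4}$$

Zheng, Bai and Liu [12] proved estimates $|x_n|\le C\lambda^{3^n}$, $\lambda<1$, for (1.3) and (1.4) under Kantorovich-type conditions, without using $f''$. They tested the three schemes on

$$f(x)=x^3\sin(1/x)+2\sin x,\tag{1.5}$$

for which $f''(0)$ does not exist. They measured the order by $\mathrm{OC}_n=\log|x_n|/\log|x_{n-1}|$ and stated that all three schemes can converge cubically. Their theorems do not cover (1.5), whose derivative is not Lipschitz. We ask what the true orders are, and from how many initial guesses they can be exceeded.

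For $f\in C^\infty$ the second question is trivial. Each $\Phi$ is then smooth, and $\mathrm{OC}_n$ tends to its order of vanishing along every orbit that converges to $0$ without reaching it. We consider instead $f(x)=x+\varphi(x)$, where

$$\varphi(x)=\gamma x^k\Big(\sin\frac1x+c\Big)+x^{k+1}\rho(x),\qquad 0<\gamma\le\tfrac12,\quad |c|\le\tfrac12,\tag{1.6}$$

$k\ge3$ is an integer and $\rho\in C^\infty$. This form is assumed throughout. Half of (1.5) is the case $k=3$, $\gamma=\frac12$, $c=-\frac13$. For $k\ge4$, $f'$ is Lipschitz near $0$, as required in [12]. We attach to each scheme a number $a\ge2$ and a function $\tau$ on $[a,\infty)$:

| Scheme | $a$ | $\tau(p)$ |
|---|---|---|
| (1.2) | $k-1$ | $p-a$ |
| (1.3) | $2k-3$ | $\max\{(p-a)/2,\ p-a-1\}$ |
| (1.4) | $2k-2$ | $p-a$ |

The closest earlier work known to us is that of Leite, Saldanha and Tomei [7]. They found a Cantor-like set on which Wilkinson's QR iteration loses cubic convergence, and computed its dimension. Jiao and Gao [6] give nonanalytic examples with unusual rates for Newton's method. Our results have analogues in number theory: the almost sure growth of Sylvester denominators [3], the Jarník–Besicovitch theorem [1,5], and dimension formulas for expansions with rapidly growing digits [8,11]. Our Cantor set construction follows that literature. The additional difficulty here is that $\Phi$ has infinitely many critical points, whose orbits we cannot control. We know of no earlier determination of a dimension spectrum of orders for a root-finding method.

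Put $u=1/x$ and $g=\varphi(x)/x$. We have

**Lemma 1.1.** *As $x\to0$, $\Phi(x)=x^aG(u)+O(x^{a+1})$, where for (1.2), (1.3) and (1.4), respectively,*

$$G(u)=-\gamma\cos u,\qquad \gamma^2\cos^2u,\qquad -\gamma^2\cos u\,(\sin u+c).$$

*In particular, $|\Phi(x)|\le|x|^a$ for small $x$.*

**Proof.** Direct substitution gives

$$y=\frac{x(\varphi'(x)-g)}{f'(x)},\qquad T=\frac{y\varphi'(x)-\varphi(y)}{f'(x)},\qquad S=\frac{yg-\varphi(y)}{1+g-uy-u\varphi(y)}.\tag{1.7}$$

Insert $\varphi'(x)=-\gamma x^{k-2}\cos u+O(x^{k-1})$, $g=\gamma x^{k-1}(\sin u+c)+O(x^k)$ and $\varphi(y)=O(x^{2k})$. □

In Section 2 we prove that the order is exactly $a$ for almost every small initial guess. In Section 3 we prove that each order $p\ge a$ occurs, near the root, on a set of dimension $1/(1+\tau(p))$.

## 2. The exact order for almost every initial guess

We use $u$ as the variable and write $D=d/du$, $\Psi(u)=1/\Phi(1/u)$, $u_n=1/x_n$ and $L_n=\log|u_n|$. A *cell of height $v$* is an interval $\pm[v,v+2\pi]$. We only use heights $v\ge v_0$, with $v_0$ large, and put $U=(-1/v_0,1/v_0)$. Unless stated otherwise, constants in $O$, $\lesssim$ and $\asymp$ depend only on $f$ and on the fixed parameters of the statement.

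For a cell $J$ of height $v$ and a number $V=v^r\ge v^a$, put

$$\delta=v^{-\tau(r)},\qquad J_V=\{u\in J:\ V\le|\Psi(u)|\le2V\},\qquad \psi(u)=V^2\Phi(1/u).$$

**Lemma 2.1.** *Every cell $J$ contains a zero of $\Phi$, and the following statements hold.*

(a) *The set $\{u\in J:|\Phi|\le1/V\}$ is covered by $O(1)$ intervals of length $O(\delta)$.*

(b) *There is a constant $C_0\ge1$ such that, if $V\ge C_0v^a$, then $\Psi$ maps a subinterval of $J$ onto $[V,2V]$ or $[-2V,-V]$ with $|\Psi'|\asymp V/\delta$.*

(c) *The set $J_V$ is covered by intervals of total length $O(\delta)$ on which $|\psi'|\lesssim V/\delta$. They are of two kinds:*

- *$O(1)$ simple intervals, on each of which $|\psi'(u)|\asymp V\delta^{-2}|u-u_*|$ for some real $u_*$;*
- *$O(v^2)$ rough intervals, on each of which $|\psi^{(m)}|\gtrsim v^{md}$ for $m=2$ or for $m=3$.*

*Rough intervals occur only if $k=3$, $\Phi\ne N$ and $V\asymp v^b$. Here $(b,d)=(5,\frac{13}3)$ for (1.3) and $(b,d)=(4,\frac83)$ for (1.4).*

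**Proof.** Each of $y$, $g$ and $\varphi'(x)$ is its leading power of $x$ times a smooth function of $(x,\sin u,\cos u)$. Since $Dx=-x^2$, their expansions may be differentiated in $u$ with the same error terms. All estimates hold on the concentric interval three times as long as $J$, so the endpoints cause no difficulty. An interval of length $O(\delta)$ with $|\psi'|\asymp V/\delta$ is simple: take $u_*$ at distance $\delta$ from it.

We use $\varphi^{(i)}(y)=O(|y|^{k-2i})$ and, for $k=3$,

$$\varphi''(y)=-\gamma y^{-1}\big(\sin\tfrac1y+O(y)\big),\qquad \varphi'''(y)=\gamma y^{-3}\big(\cos\tfrac1y+O(y)\big).\tag{2.1}$$

*Scheme (1.2).* Here $v^aN=\pm G+O(1/v)$ in $C^2$. In a small fixed neighborhood of each zero of $G$, the function $N$ has one zero and $|DN|\asymp v^{-a}$. Elsewhere $|N|\asymp v^{-a}$. This gives (a), (b) and the part of (c) near the zeros, with $\delta=v^a/V$.

The rest of $J$ meets $J_V$ only when $\delta\asymp1$. It splits into $O(1)$ simple intervals, because the critical points of $G$ are nondegenerate.

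*Scheme (1.4).* By (1.7), $S=w\,(yg-\varphi(y))$, where $w-1$ and $Dw$ are $O(1/v)$. We have

$$G'=-\gamma^2(\cos2u-c\sin u),\qquad G''=\gamma^2\cos u\,(4\sin u+c).$$

Thus $|G'|\ge\gamma^2/2$ at the zeros of $G$ and of $\sin u$.

Let $k\ge4$. Then $v^aDS=G'+o(1)$. Where $y\ne0$, we have $|\varphi''(y)|\le\gamma+o(1)$ and $D^2w=O(1/v)$, so

$$|v^aD^2S-G''|\le\gamma^3+o(1).$$

At a zero of $G'$ we have $2\cos^2u=1+c\sin u\ge\frac12$ and $(4\sin u+c)^2=c^2+8$, hence $|G''|\ge\sqrt2\gamma^2$. Near such a point $DS$ changes sign and $|D^2S|\asymp v^{-a}$. The argument for (1.2) now applies.

Let $k=3$. Then

$$|v^4DS-G'|\le\gamma^3|\sin u\cos u|+o(1)\le\gamma^2/4+o(1).$$

So $|DS|\lesssim v^{-4}$ everywhere, and $|DS|\asymp v^{-4}$ in fixed neighborhoods of the zeros of $G$ and of $\sin u$. This gives (a), (b) and the simple intervals.

On the remaining $O(1)$ intervals, $|S|\asymp v^{-4}$ and $|y|\asymp|Dy|\asymp v^{-2}$. There $D^i(\varphi(y))=O(v^{2i-6})$ for $i\le3$, so $D^2w=O(1/v)$ and $D^3w=O(v)$. Leibniz's rule and (2.1) give

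$$D^2\Phi=\gamma\frac{(Dy)^2}{y}\big(\sin\tfrac1y+o(1)\big),\qquad D^3\Phi=-\gamma\frac{(Dy)^3}{y^3}\big(\cos\tfrac1y+o(1)\big).\tag{2.2}$$

On each of these intervals $1/y$ is monotone and varies by $O(v^2)$. Cut at the points where $|\sin(1/y)|=|\cos(1/y)|$. We obtain $O(v^2)$ pieces, each with $|D^2S|\gtrsim v^{-2}$ or $|D^3S|\gtrsim1$. They meet $J_V$ only if $V\asymp v^4$. Then $|\psi''|\gtrsim v^6$ or $|\psi'''|\gtrsim v^8$, so they are rough.

*Scheme (1.3).* Differentiating (1.3) gives

$$DT=Dy\Big(\frac{f'(x)-f'(y)}{f'(x)}+\frac{f(y)}{f(x)}\Big)=Dy\,\big(-2\gamma x^{k-2}\cos u+O(x^{k-1})\big).$$

Away from the zeros of $\cos u$, therefore, $|T|\asymp v^{-a}$ and the simple intervals of $N$ also serve for $T$.

Let $K$ be a small fixed neighborhood of a zero of $\cos u$. Write $T=T_0-P$, where $T_0=y\varphi'(x)/f'(x)$ and $P=\varphi(y)/f'(x)$. On $K$ we have $|D^2T_0|\asymp v^{-a}$, and $y$ and $\varphi'(x)$ have simple zeros $z_1$ and $z_2$. At $z_1$, (1.7) gives $|\varphi'(x)|=|g|\asymp v^{1-k}$. Since $|D(\varphi'(x))|\asymp v^{2-k}$, it follows that $|z_1-z_2|\asymp1/v$. Hence $T_0$ has a single critical point $z_3$, with

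$$|z_3-z_1|\asymp1/v,\qquad |T_0(z_3)|\asymp v^{-a-2},\qquad |DT_0|\asymp v^{-a}|u-z_3|.$$

Moreover, $P(z_1)=0$ and $|DP|\lesssim|y|v^{1-k}\lesssim v^{-a-1}|u-z_1|$.

Put $K_0=\{|u-z_3|\le C_1v^{-2}\}$, with $C_1$ large. On $K\setminus K_0$ we then have $|DP|\le\frac12|DT_0|$. On $K_0$ we have $T=T_0(z_3)(1+o(1))$ and $|DT|\lesssim v^{-a-2}$. Thus $T$ has one zero on each side of $z_3$, at distance $\asymp1/v$ from it. If $\xi$ is the distance from $u$ to the nearer zero, integration gives

$$|T|\asymp v^{-a}\xi(\xi+1/v)\quad\text{on }K.\tag{2.3}$$

By the definition of $\tau$, $\delta(\delta+1/v)\asymp v^a/V$. So (a) holds, and $\xi\asymp\delta$ on $J_V\cap K$. Outside $K_0$,

$$|\psi'|\asymp\frac{V|u-z_3|}{\delta(\delta+1/v)}.$$

If $v\delta$ is below a small constant, this is $\asymp V/\delta$ where $\xi\asymp\delta$. Otherwise it is $\asymp V\delta^{-2}|u-z_3|$. In both cases we get simple intervals. The side of $z_1$ away from $z_3$ gives (b).

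Finally, $K_0$ meets $J_V$ only if $V\asymp v^{a+2}$ and $\delta\asymp1/v$. If $k\ge4$, then $D^2P=O(v^{-a-1})$ on $K_0$, and $DT$ changes sign there, so $K_0$ is simple. If $k=3$, then $|y|\asymp v^{-3}$ and $|Dy|\asymp v^{-2}$ on $K_0$. Since $D^iT_0=O(v^{-3})$, formula (2.2) holds again, and $1/y$ varies by $O(v^2)$. The same cutting gives $O(v^2)$ pieces with $|\psi''|\gtrsim v^9$ or $|\psi'''|\gtrsim v^{13}$. □

We call $x_0$ *terminating* if some $x_n$ is $0$. By Lemma 2.1, $\Phi$ takes each value finitely often in each cell, so the terminating points are countable. We omit them from all sets defined by asymptotic conditions.

For $0<s\le1$, the Hausdorff content $|E|_s$ is the infimum of $\sum|I_i|^s$ over countable covers of $E$ by intervals. It is countably subadditive, $|E|_1$ is Lebesgue outer measure, and $|E|_s=0$ implies $\dim E\le s$. We also use van der Corput's sublevel estimate (see [2]): if $|h^{(j)}|\ge\mu$ on an interval, then on that interval

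$$|\{|h|\le\omega\}|_1\le C_j(\omega/\mu)^{1/j}.\tag{2.4}$$

**Lemma 2.2.** *Let $E\subset\mathbb R$, and let $H$ be the supremum of $|E\cap J'|_s$ over the cells $J'$ with height in $[V,2V]$. Then*

$$|J_V\cap\Psi^{-1}E|_s\lesssim\delta^sV^{1-s}H+\delta^s(V^{-s}H)^{1/2}+v^{2-ds}H^{1/3},\tag{2.5}$$

*where the last term is present only when rough intervals occur. In particular, $|E|_s=0$ implies $|\Psi^{-1}E|_s=0$.*

**Proof.** The set $E'=\{V^2/z:z\in E,\ V\le|z|\le2V\}$ has content $O(H)$ in every unit interval. We estimate $\psi^{-1}E'$ in each interval $I$ of Lemma 2.1(c). Put $m=2$ and $\mu=V\delta^{-2}$ if $I$ is simple, and $\mu=v^{md}$ if $I$ is rough.

Given $\omega>0$, we split $I$ into

- a *core*, consisting of $O(1)$ intervals of length $O((\omega/\mu)^{1/(m-1)})$, and
- for each $i\ge0$, $O(1)$ intervals on which $|\psi'|\asymp2^i\omega$.

For a simple interval, cut dyadically around $u_*$. On a rough interval $\psi'$ has at most two intervals of monotonicity; cut according to its size and apply (2.4) to $\psi'$.

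If $|\psi'|\asymp\omega'$ on an interval $I'$, then $\psi(I')$ is covered by $O(1+\omega'|I'|)$ unit intervals. So $I'$ contributes $O((1+\omega'|I'|)\,\omega'^{-s}H)$. The total contribution of $I$ outside its core is therefore

$$\lesssim\big(|I|(V/\delta)^{1-s}+\omega^{-s}\big)H.\tag{2.6}$$

Choose $\omega$ with $\omega^{-s}H=(\omega/\mu)^{s/(m-1)}$, or let $\omega\to0$ if $H=0$. Both sides then equal $(\mu^{-s}H)^{1/m}$. Adding the cores, summing over $I$ and using $H\le2\pi$, we obtain (2.5). □

Below, $V$ runs over the values $2^iv^a$, $i\ge0$, so the sets $J_V$ cover $J$ apart from the zeros of $\Phi$. The last term of (2.5) occurs for $O(1)$ of these values. The square root in (2.5) is the loss caused by a critical point. It is compensated by the inequality $V\ge v^2$.

**Lemma 2.3.** *Let $0<s\le1$, with $s=1$ if $k=3$ and $\Phi\ne N$. Suppose that $|F\cap J|_s\lesssim v^{-\sigma}$ for all cells, where*

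$$\kappa=\sigma(1-1/a)-(1-s)>0.$$

*Then the set of $u_0$ such that $u_n\in F$ infinitely often has $s$-content zero.*

**Proof.** Put $\varepsilon=\min\{\kappa/2,s/6\}$. We prove by induction on $j$ that

$$|J\cap\Psi^{-j}F|_s\le v^{-\sigma-(j-1)\varepsilon}\tag{2.7}$$

for all cells of height $v\ge v_1$, where $v_1$ does not depend on $j$. For $j=0$ this follows from the hypothesis.

Assume (2.7) and apply Lemma 2.2 to $E=\Psi^{-j}F$, for which $H\lesssim V^{-\sigma-(j-1)\varepsilon}$. Since $\delta\le1$ and $V\ge v^a\ge v^2$, the first two terms of (2.5) are

$$\lesssim v^{-\sigma}V^{-\kappa-(j-1)\varepsilon}\quad\text{and}\quad\lesssim v^{-\sigma}V^{-(s+(j-1)\varepsilon)/2}.$$

Both are $\lesssim v^{-\sigma}V^{-(j+1)\varepsilon/2}$, whose sum over $V$ is $\lesssim v^{-\sigma-(j+1)\varepsilon}$. If the third term occurs, then $s=1$ and $v^3\le V\lesssim v^5$, so it is

$$\lesssim v^{-2/3+2\varepsilon-\sigma-j\varepsilon}\le v^{-\sigma-(j+1)\varepsilon}.$$

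The constants do not depend on $j$, and one factor $v^{-\varepsilon}$ absorbs them if $v_1$ is large. This proves (2.7).

The bounds (2.7) are summable in $j$, so the conclusion holds in the cells of height at least $v_1$. Every nonterminating orbit reaches that height, and the last statement of Lemma 2.2 completes the proof. □

**Theorem 2.1.** *Let $f$ be given by (1.6), and let $\Phi$ be any of (1.2)–(1.4). For almost every $x_0\in U$ there are $\lambda\in(0,1)$ and $C>1$, depending on $x_0$, such that*

$$\lambda^{a^n}\le|x_n|\le C^{n+1}\lambda^{a^n},\qquad n\ge0.\tag{2.8}$$

*In particular, $\mathrm{OC}_n\to a$.*

**Proof.** Tile $\{|u|\ge v_0\}$ by cells. In the proof of Lemma 2.2 take $s=1$, with $\omega=1/\delta$ on simple intervals and $\omega=v^2$ on rough ones. Let $F$ be the union of the cores, over all tiles and all $V$.

In one tile the simple cores have total length $\lesssim\sum_V\delta/V\lesssim v^{-2}$. The rough cores have total length $\lesssim v^2\max_{m=2,3}(v^{2-md})^{1/(m-1)}\le v^{-1}$. By Lemma 2.3, almost every orbit visits $F$ only finitely often.

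Since $\delta\le(v^a/V)^{1/2}$, summing (2.6) gives a constant $C_2\ge1$ such that

$$|(J\setminus F)\cap\Psi^{-1}E|_1\le C_2\sup_{J'}|E\cap J'|_1$$

for every set $E$ and every cell $J$. Let $Y_n=\{u:|\Phi|\le(2C_2)^{-2n}|u|^{-a}\}$. By Lemma 2.1(a), $Y_n$ has measure $O((2C_2)^{-n})$ in every cell. Hence

$$|\{u_0\in J:\ u_0,\dots,u_{n-1}\notin F,\ u_n\in Y_n\}|_1\lesssim2^{-n}.$$

By the Borel–Cantelli lemma, almost every orbit that avoids $F$ has $u_n\notin Y_n$ for large $n$. Preimages of null sets are null, so we may apply this to the tails of orbits. We obtain

$$0\le L_{n+1}-aL_n=O(n+1)$$

for almost every $x_0$, with a constant depending on $x_0$. Thus $L_n/a^n$ increases to a finite limit $\Lambda$, and

$$0\le a^n\Lambda-L_n=\sum_{i\ge n}a^{n-i-1}(L_{i+1}-aL_i)=O(n+1).$$

Take $\lambda=e^{-\Lambda}$. □

## 3. The dimension of the initial guesses of higher order

For $p\ge a$, define

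$$\mathcal Q(p)=\{x_0\in U:\ \mathrm{OC}_n\to p\},\qquad \mathcal R(p)=\{x_0\in U:\ \limsup L_n^{1/n}\ge p\}.$$

Clearly $\mathcal Q(p)\subset\mathcal R(p)$. The change of variable $u=1/x$ preserves dimension.

**Lemma 3.1.** *If $p>a$, the set where $\limsup L_n^{1/n}>p$ has dimension at most $1/(1+\tau(p))$.*

**Proof.** Let $\ell$ be one of the affine functions defining $\tau$, chosen so that $\ell(p)=\tau(p)$. It is increasing, and $\ell\le\tau$. Fix $s\le1$ with $\kappa=s\ell(p)-(1-s)>0$, and put $\varepsilon=\min\{\kappa/2,s/6\}$. Let

$$E_j(t)=\{u_0:\ L_{j+1}\ge p^jt,\ \text{ and }L_{j+1}\ge p^{j+1-i}L_i\text{ for }0\le i\le j\}.$$

We prove by induction on $j$ that

$$|J\cap E_j(q\log v)|_s\le v^{-s\ell(q)-(j-1)\varepsilon}\qquad(q\ge p)\tag{3.1}$$

for all cells of height $v\ge v_1$. Neither $v_1$ nor any constant below depends on $j$ or $q$. The case $j=0$ follows from Lemma 2.1(a).

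We have $\Psi(E_{j+1}(t))\subset E_j(pt)$. On a cell of height $v'$, the argument $pt$ may be replaced by $\max\{pt,p\log v'\}$ without changing the set. Take $t=q\log v$ and $V=v^r$, and put $q_r=\max\{p,pq/r\}$. For fixed $t$, the quantity $V^{-\ell(q_r)}$ changes by a bounded factor when $V$ does. So the induction hypothesis lets us apply Lemma 2.2 to $E_j(pt)$ with

$$H\lesssim V^{-s\ell(q_r)-(j-1)\varepsilon}.$$

For all $r\ge a$ we have

$$\tau(r)+r\big(\ell(q_r)-\ell(p)\big)\ge\ell(q),\qquad \tau(r)+\frac r2\ell(q_r)\ge\ell(q).\tag{3.2}$$

The first inequality follows from $r(q_r-p)=p\max\{q-r,0\}\ge q-r$. The second holds for $r\le p$ because $q_r\ge q$ and $r\ge2$, and for $r\ge q$ because $\tau(r)\ge\ell(q)$. On $[p,q]$, the function $\ell(r)+\frac r2\ell(pq/r)$ is affine and is at least $\ell(q)$ at both endpoints.

By (3.2), the first two terms of (2.5) are

$$\lesssim v^{-s\ell(q)}V^{-\kappa-(j-1)\varepsilon}\quad\text{and}\quad\lesssim v^{-s\ell(q)}V^{-(s+(j-1)\varepsilon)/2}.$$

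As in Lemma 2.3, their sum over $V$ is $\lesssim v^{-s\ell(q)-(j+1)\varepsilon}$.

If the third term occurs, then $k=3$, $V\asymp v^b$ and $V\ge v^3$. Since $2<2s(1+\ell(p))$, this term is $\lesssim v^{-s\ell(q)-s\Delta+2\varepsilon-j\varepsilon}$, where

$$\Delta=d+\frac b3\ell(q_b)-\ell(q)-2(1+\ell(p)).$$

We check that $\Delta\ge\frac12$, using $(p-3)(q-6)\ge(p-3)(p-6)\ge-\frac94$.

- For (1.4), $\ell(r)=r-4$ and $\Delta=\frac43+\frac13(p-3)(q-6)\ge\frac7{12}$.
- For (1.3) with $p\ge5$, take $\ell(r)=r-4$. Then $\Delta=\frac53+\frac13(p-3)(q-6)\ge\frac{11}{12}$.
- For (1.3) with $3<p<5$, $\ell(r)=(r-3)/2$ and $\Delta=\frac{13}3+\frac p6\max\{q,5\}-\frac q2-p\ge\frac{13}3+\frac56(p-3)-p\ge1$.

So the third term is also $\lesssim v^{-s\ell(q)-(j+1)\varepsilon}$. One factor $v^{-\varepsilon}$ absorbs the constants, and (3.1) follows.

If $\limsup L_n^{1/n}>p$, then $L_n/p^n$ is unbounded, so it exceeds all its previous values infinitely often. Hence $u_0\in J$ belongs to $E_j(p\log v)$ for infinitely many $j$. By (3.1), these points have $s$-content zero when $v\ge v_1$. Lemma 2.2 extends this to the lower cells. Finally, let $s$ decrease to $1/(1+\tau(p))$. □

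**Lemma 3.2.** *Let $(p_n)$ be a bounded sequence in $[a,\infty)$, and let $J$ be a cell of large height $V_0$. Put*

$$V_{n+1}=2^aC_0V_n^{p_n},\qquad A_n=\sum_{i=0}^n\log V_i,\qquad B_n=\sum_{i=0}^n\tau(p_i)\log V_i.$$

*Then the set of $u_0\in J$ with $\mathrm{OC}_{n+1}-p_n\to0$ has dimension at least $1/(1+\limsup B_n/A_n)$.*

**Proof.** By Lemma 2.1(b), every cell with height in $[V_n,2V_n]$ contains an interval that $\Psi$ maps onto one of $\pm[V_{n+1},2V_{n+1}]$, with $|\Psi'|\asymp V_{n+1}V_n^{\tau(p_n)}$. Select $\lfloor V_{n+1}/4\pi\rfloor$ disjoint cells in the image, and repeat the construction in each.

Starting from $J$ and pulling back, we obtain nested families of disjoint closed intervals. On the resulting Cantor set $L_n=\log V_n+O(1)$, so $\mathrm{OC}_{n+1}-p_n\to0$.

Give equal mass to the intervals of each level, with total mass one. Allowing constants to depend on $V_0$, an interval of level $n\ge1$ has mass $e^{-A_n+O(n)}$ and length $e^{O(n)}l_n$, where $l_n=e^{-A_n-B_{n-1}}$.

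An arbitrary interval of length $t\in[l_{n+1},l_n]$ meets at most $e^{O(n)}$ intervals of level $n$, and at most $e^{O(n)}t/l_{n+1}$ of level $n+1$. For $0<s<1$, its mass is therefore at most

$$e^{O(n)}\min\{e^{-A_n},te^{B_n}\}\le e^{O(n)-(1-s)A_n+sB_n}\,t^s.$$

Since $A_n\ge2^n$, this is $O(t^s)$ whenever $s<1/(1+\limsup B_n/A_n)$. A set carrying a probability measure with such a bound has dimension at least $s$, by the mass distribution principle [4]. □

**Lemma 3.3.** *For every open interval $I\subset U$, some image $\Phi^n(I)$ contains a one-sided neighborhood of $0$.*

**Proof.** It suffices to find a terminating point in $I$. Some $\Phi^n(I)$ is then an interval containing $0$, and it is nondegenerate because the terminating points are countable.

Suppose that there is none, and let $I_n$ be $\Phi^n(I)$ in the variable $u$. It contains no zero of $\Phi$, so it has length at most $2\pi$ and lies in a cell, of height $v_n$ say. The same holds for $I_{n+1}$. Hence $I_n$ lies in at most two sets $J_V$, and $\psi$ varies by $O(1)$ on it.

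It follows that $I_n$ meets each simple interval in length $O(\delta V^{-1/2})=O(1/v_n)$. By (2.4), it meets each rough interval in length $O(v_n^{-d})$. Thus $|I_n|\lesssim v_n^{-2/3}$.

The heights grow doubly exponentially, so $F=\bigcup I_n$ satisfies Lemma 2.3 with $s=1$ and $\sigma=\frac23$. Almost every orbit therefore visits $F$ finitely often. But every orbit starting in $I_0$ stays in $F$, a contradiction. □

**Theorem 3.1.** *Let $f$ be given by (1.6), and let $\Phi$ be any of (1.2)–(1.4). For every real $p\ge a$ and every open interval $I\subset U$,*

$$\dim(\mathcal Q(p)\cap I)=\dim(\mathcal R(p)\cap I)=\frac1{1+\tau(p)}.\tag{3.3}$$

**Proof.** The upper bound is trivial for $p=a$. For $p>a$, apply Lemma 3.1 with exponents increasing to $p$.

Lemma 3.2 with $p_n=p$ gives the lower bound for $\mathcal Q(p)$ in every one-sided neighborhood of $0$. By Lemma 3.3, some $\Phi^n(I)$ contains such a neighborhood. The map $\Phi$ is Lipschitz on $U$, because $|d\Phi/dx|=u^2|D\Phi|\lesssim v^{2-a}$. Lipschitz maps do not increase dimension, and $\Phi^n(\mathcal Q(p)\cap I)=\mathcal Q(p)\cap\Phi^n(I)$. □

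**Theorem 3.2.** *In the setting of Theorem 3.1, assume in addition that $\Phi=N$ or $k\ge4$. Then*

$$\dim\{x_0\in I:\ \limsup\mathrm{OC}_n\ge p\}=\frac a{a+(a-1)\tau(p)}.\tag{3.4}$$

**Proof.** We may assume $p>a$. For the upper bound, take $a<p'<p$ and apply Lemma 2.3 to $F=\{|\Phi|\le|u|^{-p'}\}$. By Lemma 2.1(a) we may use $\sigma=s\tau(p')$, and $\kappa>0$ means $s>a/(a+(a-1)\tau(p'))$. Let $p'\to p$.

For the lower bound, use Lemma 3.2 with $p_n=p$ when $n$ is a square and $p_n=a$ otherwise. Along the squares, $\log V_n/A_n\to1-1/a$ and $B_{n-1}/A_n\to0$. Between squares, $B_n/A_n$ decreases. Hence $\limsup B_n/A_n=\tau(p)(1-1/a)$. We pass to $I$ as in Theorem 3.1. □

**Remark.** Consider the nonterminating points that satisfy $|x_{n+1}|\le C|x_n|^p$ for some $C$, or those that satisfy $|x_n|\le C\lambda^{p^n}$ for some $C$ and $\lambda<1$. Each of these sets contains $\mathcal Q(p')$ for all $p'>p$ and lies in $\mathcal R(p)$. So (3.3) also gives the dimension for the usual Q-order and R-order at least $p$.

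## 4. Numerical examples

**Example 4.1.** Let $f$ be given by (1.5). Each $\Phi$ is meromorphic and nonconstant on the connected open set obtained from $\mathbb C$ by removing $0$ and the zeros and poles of $y$. Hence each iterate of $\Phi$ is a local diffeomorphism at all but countably many points of the real basin of attraction of $0$. Local diffeomorphisms preserve dimension and null sets. The theorems therefore hold on the whole basin, with (2.8) valid for large $n$. Table 1 lists the results.

Table 1. Orders of convergence for $f(x)=x^3\sin(1/x)+2\sin x$

| Method | Order almost everywhere | Dimension of the set of order $p$ |
|---|---|---|
| (1.2) | 2 | $1/(p-1)$ for $p\ge2$ |
| (1.3) | 3 | $2/(p-1)$ for $3\le p\le5$; $1/(p-3)$ for $p\ge5$ |
| (1.4) | 4 | $1/(p-3)$ for $p\ge4$ |

Thus Newton's method can converge cubically, as stated in [12], but only from a set of dimension $1/2$. By (3.4), the set where it has $\limsup\mathrm{OC}_n\ge p$ has dimension $2/p$, the value in the Jarník–Besicovitch theorem. The cubic order is exact almost everywhere for (1.3), and it improves to four for (1.4). The change of formula at $p=5$ comes from (2.3): each double zero of $\cos^2u$ splits into two simple zeros at distance $\asymp1/|u|$.

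**Example 4.2.** Table 2 compares Lemma 1.1 with the iterates published in [12, Table 1] for (1.5) and $x_0=0.5$. The small coefficient in the last row explains the value $\mathrm{OC}_2=4.84$ reported there.

Table 2. Observed and predicted error coefficients

| Method | $n$ | $x_n$ (rounded) | $x_{n+1}/x_n^a$ | $G(1/x_n)$ |
|---|---|---|---|---|
| (1.2) | 2 | $7.6141\times10^{-4}$ | $-0.493$ | $-0.493$ |
| (1.3) | 2 | $2.7309\times10^{-7}$ | $0.177$ | $0.178$ |
| (1.4) | 1 | $8.3469\times10^{-3}$ | $-0.0178$ | $-0.0178$ |

**Example 4.3.** Let $f(x)=x+\frac12x^k\sin(1/x)$. For $k=4$ the theorems of [12] apply to all small $x_0$, and the three orders are 3, 5 and 6 almost everywhere near $0$. For $k=2m+1$ we have $f\in C^m$, and every real order $p\ge a$ still occurs on a dense subset of $U$ of positive dimension. So no finite degree of smoothness makes the order independent of the initial guess, although $C^\infty$ smoothness does.

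## 5. Conclusions

For the family (1.6), each of the three methods has an exact integer order from almost every initial guess near the root, with the two-sided error estimate (2.8). Every higher order is attained, and (3.3) gives the size of the set on which this happens. These statements hold for all $k\ge3$. For (1.3) and (1.4) we have proved the further formula (3.4) only when $k\ge4$, and we leave the case $k=3$ open.

## References

[1] A.S. Besicovitch, Sets of fractional dimensions (IV): on rational approximation to real numbers, J. London Math. Soc. 9 (1934) 126–131.

[2] A. Carbery, M. Christ, J. Wright, Multidimensional van der Corput and sublevel set estimates, J. Amer. Math. Soc. 12 (1999) 981–1015.

[3] P. Erdős, A. Rényi, P. Szüsz, On Engel's and Sylvester's series, Ann. Univ. Sci. Budapest. Eötvös Sect. Math. 1 (1958) 7–32.

[4] K. Falconer, Fractal Geometry: Mathematical Foundations and Applications, Wiley, Chichester, 1990.

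[5] V. Jarník, Diophantische Approximationen und Hausdorffsches Mass, Mat. Sb. 36 (1929) 371–382.

[6] X. Jiao, H. Gao, P-order: unified convergence analysis for nonlinear iterative methods, arXiv:2503.09478.

[7] R.S. Leite, N.C. Saldanha, C. Tomei, The asymptotics of Wilkinson's iteration: loss of cubic convergence, arXiv:0807.0415.

[8] T. Łuczak, On the fractional dimension of sets of continued fractions, Mathematika 44 (1997) 50–53.

[9] J.M. Ortega, W.C. Rheinboldt, Iterative Solution of Nonlinear Equations in Several Variables, Academic Press, New York, 1970.

[10] J.F. Traub, Iterative Methods for the Solution of Equations, Prentice-Hall, Englewood Cliffs, NJ, 1964.

[11] J. Wu, The Oppenheim series expansions and Hausdorff dimensions, Acta Arith. 107 (2003) 345–355.

[12] Q. Zheng, R. Bai, Z. Liu, The cubic semilocal convergence on two variants of Newton's method, J. Comput. Appl. Math. 220 (2008) 480–489.
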